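# The Common-Message Capacity of the Two-User MIMO Gaussian Broadcast Channel with Known States Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common message is sent over a two-user Gaussian multiple-input multiple-output (MIMO) broadcast channel. The channel has independent additive Gaussian states, known noncausally to the encoder. Suppose the number of antennas $t$ and the rational covariance matrices are given as input. We prove that no algorithm approximates the capacity within any computable error $o(t)$, even if only one receiver suffers from a state. The order is sharp, since an explicit log-determinant formula is always within $t$ nats of capacity. The same impossibility holds for the largest common rate under a state masking constraint, even on channels whose unmasked capacity has a closed form. The converse rests on a rank inequality that extracts nearly orthogonal subspaces from an arbitrary code. The theorem MIP\* = RE then gives a reduction from the halting problem.

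## I. Introduction

We study a transmitter with several antennas and two receivers. Each receiver is disturbed by Gaussian noise and by a Gaussian state that the transmitter knows in advance. The transmitter must deliver a message to both, and it may also have to limit what they learn about the states. A base station faces this task when it multicasts in the presence of other signals whose content it knows.

For one receiver, the capacity was found by Gel'fand and Pinsker [1], and Costa [2] showed that a known Gaussian state costs nothing. Without states, the MIMO Gaussian broadcast channel (BC) was solved by Weingarten, Steinberg and Shamai [3] for private messages, and by Geng and Nair [4] with a common message added.

Broadcasting with noncausal states was studied by Steinberg and Shamai [5]. Khisti, Erez, Lapidoth and Wornell [6] called the common-message problem carbon copying onto dirty paper. Bounds within a constant gap for scalar models are given in [6] and by Rini and Shamai [7]. General inner bounds that use Marton coding appear in [8], [9].

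State masking was introduced by Merhav and Shamai [10] and extended to the BC by Dikshtein and Shamai [11]. Dikshtein, Somekh-Baruch and Shamai [12] gave a log-determinant rate-leakage region for the MIMO Gaussian BC with independent states and private messages. They left the case of a common message open.

Our source of undecidability is MIP\* = RE, due to Ji, Natarajan, Vidick, Wright and Yuen [13]. Its games translate into packings of subspaces along a graph by a construction of Mančinska, Roberson and Varvitsiotis [14]; see [15] for a robust version.

The closest earlier work is that of Wydaeghe [16]. He realizes such subspaces as signal spaces and proves uncomputability for Gaussian relay and interference networks, including a fixed network with noncomputable capacity. He also determines the best possible order of the approximation error for relay networks. His networks have many nodes, with senders and receivers attached to every vertex of the graph.

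We show that one transmitter, two receivers and one message already suffice, when the number of antennas is unbounded. In particular, the region of [12] has no extension to a common message that an algorithm can evaluate. The whole graph is stored in the noise covariances. The main difficulty is that the encoder may be any function of the state, so the subspaces must be recovered from a nonlinear map.

## II. Notations and Problem Formulation

Logarithms are natural. We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_1$ for the Frobenius and trace norms. Projections are orthogonal projections.

A block of $n$ vectors in $\mathbb R^m$ is an element of $\mathbb R^m\otimes\mathbb R^n$. Matrices of size $m$ act on the antenna index, and matrices of size $n$ on the time index. For a matrix $A$ on this space, $\langle A\rangle$ is the time average of its $m\times m$ diagonal blocks. We often use
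$$\|\langle A\rangle\|_1\le \frac{\|A\|_1}{n},\qquad \mathbb E\big\|\mathbb E[xy^T|\mathcal F]\big\|_1\le\big(\mathbb E|x|^2\,\mathbb E|y|^2\big)^{1/2}.\tag{1}$$

The channel is that of [12]:
$$\mathbf Y_k=\mathbf X+\mathbf S_k+\mathbf Z_k\in\mathbb R^t,\qquad k=1,2.\tag{2}$$
The states and noises are centered Gaussian vectors, mutually independent and i.i.d. in time. Their covariances are $K_{S_k}\succeq0$ and $K_{Z_k}\succ0$. Put $\mathbf S=(\mathbf S_1,\mathbf S_2)$.

The encoder, which may be randomized, maps a uniform message $M$ and the sequence $\mathbf S^n$ to an input satisfying $\frac1n\sum_i\mathbf X_i\mathbf X_i^T\preceq K$, where $K\succeq 0$. Both receivers decode $M$. The channel is *rational* if its five matrices are rational.

**Definition 1.** A pair $(R,E)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has rate at least $R-\epsilon$, error probability at most $\epsilon$, and $\frac1nI(\mathbf S^n;\mathbf Y_2^n)\le E+\epsilon$. Let $C(E)$ be the supremum of such $R$, and let $C=\sup_EC(E)$.

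Thus $C$ is the common-message capacity without masking. Both $C$ and $C(E)$ are read off from the full rate-leakage region by setting the private rates to zero. We denote the single-user capacities by $C_k=\frac12\log\det(I+KK_{Z_k}^{-1})$.

## III. Preliminaries

We use three known results. The first is stated in [8] for finite alphabets, and extends to Gaussian variables by the usual quantization.

**Lemma 1** ([8]). *Let $(W,U_1,U_2,\mathbf X)$ be generated from $\mathbf S$, with $\mathbb E\mathbf X\mathbf X^T\preceq K$. Put $I_k=I(W,U_k;\mathbf Y_k)-I(W,U_k;\mathbf S)$. Then*
$$C\ge\min\{I_1,\ I_2,\ \tfrac12[I_1+I_2-I(U_1;U_2|W,\mathbf S)]\}.$$

**Lemma 2** (strong functional representation [17]). *If $I(S;U)<\infty$, then $U$ can be realized as a function of $(S,J)$, where $J$ is independent of $S$ and $H(U|J)\le I(S;U)+O(\log(2+I(S;U)))$.*

**Lemma 3** ([13, Theorem 12.6], in the real form derived in [16, Section 4]). *From a Turing machine one can compute a finite two-player game with the following properties. We regard the two question sets as disjoint.*

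- *If the machine halts, there are real projections $\Pi_{q,a}$ of a common finite size with $\sum_a\Pi_{q,a}=I$ for each question $q$. They satisfy $\Pi_{x,a}\Pi_{y,b}=0$ whenever the question pair $(x,y)$ has positive probability and the answers $(a,b)$ lose.*
- *Otherwise, every finite-dimensional quantum strategy wins with probability at most $1/2$.*

**Definition 2.** An *instance* is a graph on $\{1,\dots,m\}$ with rational weights $\theta_v\in(0,1)$.

- It is *feasible* if, for some $d$, there are projections $\Pi_v$ on $\mathbb R^d$ of rank $\theta_vd$ with $\Pi_v\Pi_w=0$ on every edge.
- A *$\delta$-packing* is a family of random matrices $0\preceq P_v\preceq2I$ on some $\mathbb R^n$ such that, for all vertices $v$ and all edges $vw$,
$$|\mathbb E\operatorname{tr}P_v-\theta_vn|\le\delta n,\qquad \mathbb E\|P_v^2-P_v\|^2\le\delta n,\qquad \mathbb E\|P_vP_w\|^2\le\delta n.$$
- The instance is *obstructed* if it has no $\delta$-packing for some $\delta>0$.

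**Lemma 4.** *No algorithm halts on every obstructed instance and on no feasible instance.*

Appendix A deduces this from Lemma 3.

We also need four standard identities. The *score* of $U$ given $W$ is $\nabla\log p(U|W)$. Below, $b_a$ is a standard Brownian motion independent of everything else.

**(F1)** Suppose $U$ has a smooth positive density given $W$, with score $\xi\in L^2$. If $f(U,W)\in L^2$ is smooth in $U$ and $\nabla f\in L^1$, then integration by parts gives $\mathbb E[f\xi^T|W]=-\mathbb E[\nabla f|W]$.

**(F2)** Let $Y=\sqrt\gamma X+Z$, with independent standard Gaussian $Z$. By [18], $I(X;Y|W)$ is half the integral of the minimum mean square error over the signal-to-noise ratios in $[0,\gamma]$. This error is nonincreasing, so for every $f$,
$$\tfrac\gamma2\,\mathbb E|X-\mathbb E[X|Y,W]|^2\le I(X;Y|W)\le\tfrac\gamma2\,\mathbb E|X-f(W)|^2 .$$

**(F3)** Let $U_a=U_0+b_a$. Then $\frac{d}{da}h(U_a|W)$ is half the mean square of the score, and it is nonincreasing in $a$. For bounded $X$, a matrix $B$, and $\varphi_a=\mathbb E[X|U_a,W]$,
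$$\tfrac d{da}\mathbb E|B(X-\varphi_a)|^2=\mathbb E\|B\nabla\varphi_a\|^2.$$
Indeed, both the density $p$ and $p\varphi_a$ solve the heat equation, so $(\partial_a-\frac12\nabla^2)(p|B\varphi_a|^2)=-p\|B\nabla\varphi_a\|^2$.

**(F4)** Let $X$ be bounded, and let $S$ be a nondegenerate Gaussian vector independent of $M$. Let $\rho_u$ be the score of $Y(u)=S+u\gamma X+b_u$ given $M$. Then
$$h(S)-h(Y(u)|M)=\tfrac{u\gamma^2}{2}\mathbb E|X|^2-\tfrac12\int_0^u\mathbb E|\gamma X-\rho_a|^2\,da .$$
To see this, integrate $\frac d{du}h(Y(u)|M)=\frac12\mathbb E|\rho_u|^2-\gamma\mathbb E[X^T\rho_u]$. The entropy tends to $h(S)$ as $u\to0$, because the conditional divergence of $Y(u)$ from the Gaussian vector $S+b_u$ is at most $u\gamma^2\mathbb E|X|^2/2$.

## IV. MIMO Gaussian Broadcast Channel with a Common Message

**Theorem 1.** *Let $e(t)=o(t)$ be a computable function.*

1. *No algorithm, given $t$ and a rational channel (2) with $K_{S_2}=0$, always returns a number within $e(t)$ of $C$.*
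2. *No algorithm, given also a rational $E>0$, always returns a number within $e(t)$ of $C(E)$. This holds even under the promise that $K_{S_2}=0$ and $C=C_1$.*

A linear error can be attained. Put
$$f(J)=\tfrac12\log\det(I+KJ),\qquad J_k=K_{Z_k}^{-1},\qquad \tilde J_k=(K_{S_k}+K_{Z_k})^{-1}.$$

**Theorem 2.** *Every channel (2) satisfies $|C-\hat C|\le t$, where*
$$\hat C=\min\Big\{C_1,\ C_2,\ \tfrac12\big[f(J_1+J_2)+f(\tilde J_1)+f(\tilde J_2)-f(\tilde J_1+\tilde J_2)\big]\Big\}.$$

Theorem 2 is proved in Appendix B.

By Theorem 1, every computable inner or outer bound on $C$ is strict for some channel. One example is Lemma 1 evaluated with jointly Gaussian variables, on blocks of any fixed length and with auxiliaries of computably bounded dimension. After exponentiation this is a semialgebraic optimization, and hence computable. Such Gaussian signaling is therefore suboptimal for some channel.

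### The channels used in the proof

Fix an instance with adjacency matrix $A_G$. Define
$$H=I+\frac{A_G}{2m},\qquad D=\operatorname{diag}(1,\dots,m),\qquad \Theta=\operatorname{diag}(\theta_v/v),\qquad\theta=\sum_v\theta_v,$$
$$B=H^{1/2}DH^{-1/2},\qquad K_0=H^{1/2}\Theta H^{1/2}.$$
Then $H\succeq I/2$, $K_0\succ0$, and
$$\operatorname{tr}K_0\le\theta<m,\qquad \operatorname{tr}(BK_0)=\theta.\tag{3}$$

Let $g,T,Q,p_1,p_2$ be positive rationals. The input is $(X,X_0)\in\mathbb R^m\times\mathbb R$, with covariance constraint $K_0\oplus1$. The receivers observe
$$\begin{aligned}\text{receiver 1:}&\quad Y=gX+S+Z,\qquad Y'=\sqrt g\,BX+Z',\qquad \sqrt{p_1}X_0+Z_{01},\\ \text{receiver 2:}&\quad Y''=\sqrt T\,X+Z'',\qquad \sqrt{p_2}X_0+Z_{02}.\end{aligned}\tag{4}$$
Here $S\sim\mathcal N(0,QI)$, and all noises are independent standard Gaussians. The scalar input $X_0$ only shifts the two rates.

This channel is equivalent to a rational channel (2) with $t=2m+1$. Take $\mathbf X=(H^{-1/2}X,H^{-1/2}X,X_0)$ and
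$$K=\begin{pmatrix}\Theta&\Theta\\\Theta&\Theta\end{pmatrix}\oplus1,\qquad K_{S_1}=\frac Q{g^2}H^{-1}\oplus0\oplus0,\qquad K_{S_2}=0,$$
$$K_{Z_1}=\frac1{g^2}H^{-1}\oplus(gDHD)^{-1}\oplus\frac1{p_1},\qquad K_{Z_2}=\frac2TH^{-1}\oplus\frac2TH^{-1}\oplus\frac1{p_2}.$$
The constraint $K$ forces the first two blocks of $\mathbf X$ to coincide.

The target leakage and rates are
$$\begin{aligned}E_*&=\tfrac\theta2\log(1+T),\\ r_1&=\tfrac12\log(1+p_1)+\tfrac12\log\det(I+gBK_0B^T)+\tfrac{g^2}2\operatorname{tr}K_0-\tfrac\theta2g^3(1+g),\\ r_2&=\tfrac12\log(1+p_2)+\tfrac12\log\det(I+TK_0)-E_* .\end{aligned}$$

To see what they test, suppose that, given the message, the input block is Gaussian with covariance $\Gamma$, where $\langle\Gamma\rangle=K_0$. Receiver 1 then loses about $\frac12g^3\|B\Gamma\|^2$ nats. Receiver 2 loses about $\frac12\operatorname{rank}\Gamma\cdot\log T$ nats. If $\Pi$ projects onto the range of $\Gamma$, then (3) gives
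$$\|B\Gamma\|^2+\operatorname{rank}\Gamma=2\theta n+\|B\Gamma-\Pi\|^2 .$$
Both terms on the left can be at most $\theta n$ only if $B\Gamma=\Pi$. This equation encodes the orthogonality relations of the graph.

**Proposition 1** (converse part). *If the instance is obstructed, there are $g,T,Q$ such that $r_1<r_2$ when $p_1=p_2$, and such that for all $p_1,p_2$:*

- *(a) if $r_2\le r_1+1$, then $C<r_1$;*
- *(b) $C(E_*+1)<r_1$.*

A superscript $(\kappa)$ will refer to the product of $\kappa$ copies of the channel, with block-diagonal matrices.

**Proposition 2** (direct part). *For all parameter values and all $\kappa\ge1$:*

- *(a) if the instance is feasible, then $C^{(\kappa)}(\kappa E_*)\ge\kappa\min(r_1,r_2)$;*
- *(b) if $\frac12\log(1+p_2)\ge C_1$, then $C^{(\kappa)}=\kappa C_1$.*

## V. Proof of Theorem 1

We first deduce the theorem from the propositions. Put $r=\min(r_1,r_2)$. A code of length $n$ for the product is a code of length $\kappa n$ for one copy. Hence $C^{(\kappa)}\le\kappa C$ and $C^{(\kappa)}(\kappa E)\le\kappa C(E)$.

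Suppose the algorithm of part 1 exists. Given an instance, search in parallel over all parameters and all $\kappa$. Halt if the output for the product channel is less than $\kappa r-e(\kappa t)$. A true strict inequality of this kind is detected in finite time.

By Proposition 2(a), the search never halts on a feasible instance. On an obstructed instance, take $g,T,Q$ from Proposition 1, set $p_2=1$, and choose $p_1$ with $0<r_2-r_1<1$. Then $C<r$. The output is at most $\kappa C+e(\kappa t)$, which is below $\kappa r-e(\kappa t)$ for large $\kappa$. So the search halts, contradicting Lemma 4.

For part 2, search also over rational $E>E_*$ and query $C^{(\kappa)}(\kappa E)$. Use only parameters with $\frac12\log(1+p_2)>C_1$, so that Proposition 2(b) guarantees the promise. On an obstructed instance, take $p_1=1$, $p_2$ large, and $E<E_*+1$. Proposition 1(b) gives $C(E)<r_1=r$, and the same contradiction follows.

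### A. Proof of the converse part

Throughout, constants in $O(\cdot)$ depend only on the instance. Choose the parameters in this order.

1. Fix a small $\eta\in(0,1/4)$.
2. Take $T\ge\eta^{-2}$ large enough for Lemma 5 in Section VI. Take it also so large that $r_1<r_2$ whenever $p_1=p_2$ and $g\le1$. This is possible because $\theta<m$.
3. Take $g\le\eta^5/T$.
4. Take $Q$ so large that $\epsilon_Q:=\frac m2\log\frac{(\sqrt Q+g)^2+1}{Q}\le\theta g^4/4$.

Suppose that (a) or (b) fails. Then there are codes of rate at least $r_1-o(1)$ with vanishing error. In case (b) their leakage is at most $E_*+1+o(1)$. We construct an $O(\sqrt\eta)$-packing from such a code with $n$ large. For small $\eta$, this contradicts obstruction.

From now on $X,S,Y,\dots$ denote blocks of length $n$. Note that $|X|^2\le\theta n$.

**Step 1: receiver 1.** Write $Z=b_1$ and $Y(u)=S+ugX+b_u$. Let $\rho_u$ be the score of $Y(u)$ given $M$. Define the nonnegative quantities
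$$\Delta_0=\tfrac{g^2}2(n\operatorname{tr}K_0-\mathbb E|X|^2),\quad \Delta_1=\tfrac12\int_0^1\mathbb E|gX-\rho_u|^2du,\quad \Delta_2=I(X;Y'|Y,M).$$
The Gaussian entropy bound gives $h(Y)\le h(S)+n\epsilon_Q$. Together with (F4), this yields
$$I(M;Y)\le n\epsilon_Q+\tfrac{ng^2}2\operatorname{tr}K_0-\Delta_0-\Delta_1 .$$
Also,
$$I(M;Y'|Y)\le h(Y')-h(Y'|Y,M)\le\tfrac n2\log\det(I+gBK_0B^T)-\Delta_2 .$$
The scalar output adds at most $\frac n2\log(1+p_1)$. Fano's inequality therefore gives, for large $n$,
$$\Delta_0+\Delta_1+\Delta_2\le\Delta:=\tfrac\theta2g^3(1+2g)n.\tag{5}$$
Since $\langle\mathbb EXX^T\rangle\preceq K_0$, the bound on $\Delta_0$ implies
$$\langle\mathbb EXX^T\rangle=K_0+O(g).\tag{6}$$

Choose $u\in[1-\eta,1]$ with $\mathbb E|gX-\rho_u|^2\le2\Delta_1/\eta$, and put $\psi=\rho_u/g$. Then
$$\mathbb E|X-\psi|^2=O(gn/\eta).\tag{7}$$
We have $Y-Y(u)=(1-u)gX+(b_1-b_u)$. So (F2) gives
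$$I(X;Y|Y(u),M)\le\tfrac{1-u}2\mathbb E|gX-\rho_u|^2\le\Delta_1.$$
Moreover $I(X;Y'|Y,Y(u),M)\le\Delta_2$, because $Y'$ depends on the other variables only through $X$. Hence
$$I(X;Y'|Y(u),M)\le\Delta.\tag{8}$$

**Step 2: receiver 2.** In both cases,
$$I(X;Y''|M)\le nE_*+O(n).\tag{9}$$
In case (a), Fano's inequality gives $nr_1\le n(r_2+E_*)-I(X;Y''|M)+o(n)$, and $r_2\le r_1+1$.

In case (b), the chain rule and data processing give
$$I(X;Y''|M)\le I(S;Y''|M)+I(X;Y(u)|S,M)+I(X;Y''|Y(u),M).$$
Receiver 2 decodes $M$, so the first term is at most $n(E_*+1)+o(n)$. By (F2) and (7), the other two are $O(g^2n)$ and $O(Tgn/\eta)$. This proves (9).

**Step 3: a smooth version of the encoder.** Put $W=(M,Y')$. For $0<a\le u$, let
$$U_a=S+ugX+b_a,\qquad\varphi_a=\mathbb E[X|U_a,W].$$
Thus $U_u=Y(u)$. By (8) and (F2), $\mathbb E|B(X-\varphi_u)|^2\le\theta g^2(1+2g)n$. By (F3), some $a\in[\eta,u]$ satisfies
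$$\mathbb E\|B\nabla\varphi_a\|^2\le\frac{\theta g^2(1+2g)n}{1-2\eta}.$$

Fix this $a$. Regard $\varphi=\varphi_a$ as a function of $U=gU_a$ and $W$. Let $A=-\nabla_U\varphi$, and let $\xi$ be the score of $U$ given $W$. Since $B$ is invertible and the estimation error increases with $a$,
$$\mathbb E\|BA\|^2\le(\theta+O(\eta))n,\qquad \mathbb E\|A\|^2=O(n),\qquad\mathbb E|X-\varphi|^2=O(g^2n).\tag{10}$$

We next bound the score. By (F3),
$$\tfrac\eta4g^2\,\mathbb E|\xi|^2\le h(U_u|W)-h(U_{\eta/2}|W)\le h(U_u|M)-h(U_{\eta/2}|M)+\Delta .$$
The last step uses (8) and $I(U_{\eta/2};Y'|M)-I(U_u;Y'|M)\le I(X;Y'|U_u,M)$.

By (F4), $h(U_u|M)\le h(S)+\Delta_1$. Applying (F4) at time $\eta/2$ with $\gamma=2ug/\eta$ gives $h(U_{\eta/2}|M)\ge h(S)-g^2\theta n/\eta$. Therefore
$$\mathbb E|\xi|^2=O(n/\eta^2).\tag{11}$$

By (F1), $\mathbb EA=\mathbb E\varphi\xi^T$. Adding independent noise, or dropping a conditioning variable, replaces a score by its conditional expectation. Hence $\mathbb E[\xi|U_u,M]=\psi$, and so $\mathbb E\psi\xi^T=\mathbb E\psi\psi^T$. Combining this with (1), (6), (7), (10), (11) and $g\le\eta^7$, we obtain
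$$\langle\mathbb EA\rangle=K_0+O(\eta).\tag{12}$$

**Step 4: low rank and symmetry.** Let $V_\tau=\tau\varphi+\beta_\tau$, where $\beta$ is a new Brownian motion. Then
$$I(\varphi;V_T|W)\le I(X;Y''|W)+I(\varphi;V_T|Y'',W).$$
The first term is at most $I(X;Y''|M)$. For the second, bound the entropy of $V_T/\sqrt T-Y''$ by that of a Gaussian vector. This gives at most
$$\tfrac{mn}2\log\Big(2+\frac{T\,\mathbb E|X-\varphi|^2}{mn}\Big)=O(n).$$
Thus $I(\varphi;V_T|W)\le nE_*+O(n)$ by (9).

By (10) and (11), Lemma 5 applies with $N=mn$, $\vartheta=\theta/m$, and a constant $c$ that depends only on the instance. It provides $\sigma\le T$ and a random matrix $0\preceq F\preceq I$ such that $\bar A=\mathbb E[A|W,V_\sigma]$ satisfies
$$\mathbb E\operatorname{tr}F\le(\theta+O(\eta))n,\qquad\mathbb E\|\bar A-F\bar A\|_1=O(\eta^2n).\tag{13}$$

The score of $U$ given $(W,V_\sigma)$ is $\xi_\sigma=\xi-A^T\beta_\sigma$. It satisfies $\mathbb E|\xi_\sigma|^2=O(Tn)$, and (F1) gives $\bar A=\mathbb E[\varphi\xi_\sigma^T|W,V_\sigma]$.

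Now $\psi$ is the gradient in $U$ of a function of $(U,M,b_u-b_a)$. The increment $b_u-b_a$ is independent of $(U,W,V_\sigma)$. By (F1), $\mathbb E[\psi\xi_\sigma^T|W,V_\sigma]$ is an average of Hessians, and hence symmetric. These Hessians are integrable, since $\nabla\rho_u=u^{-2}\operatorname{Cov}(b_u|Y(u),M)-u^{-1}I$.

Write $\bar A=A_++A_-$ for the symmetric and antisymmetric parts. By (1), (7) and (10),
$$\mathbb E\|A_-\|_1\le\big(\mathbb E|\varphi-\psi|^2\,\mathbb E|\xi_\sigma|^2\big)^{1/2}=O\big(n\sqrt{gT/\eta}\big)=O(\eta^2n).\tag{14}$$

**Step 5: truncation.** Let $\Pi$ be the spectral projection of $A_+$ onto the eigenvalues with modulus in $[\eta,1/\eta]$. Put $\Gamma=A_+\Pi$. Both $\Gamma$ and its pseudoinverse $\Gamma^\dagger$ are symmetric, with operator norm at most $1/\eta$. We need three estimates.

First,
$$\operatorname{tr}\Pi=\operatorname{tr}(\bar A\Gamma^\dagger)=\operatorname{tr}(F\Pi)+\operatorname{tr}(FA_-\Gamma^\dagger)+\operatorname{tr}\big((\bar A-F\bar A)\Gamma^\dagger\big).$$
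Hence (13) and (14) give $\mathbb E\operatorname{tr}\Pi\le(\theta+O(\eta))n$.

Second, $\Gamma(A_+-\Gamma)=0$. Expanding the square gives
$$\|B\bar A\|^2\ge\|B\Gamma\|^2+2\operatorname{tr}(A_-^TB^TB\Gamma).$$
By (10), (14) and Jensen's inequality, $\mathbb E\|B\Gamma\|^2\le(\theta+O(\eta))n$.

Third, $\|\bar A-\Gamma\|_1\le\|A_-\|_1+\eta mn+\eta\|A_+\|^2$. With (12), this gives
$$\langle\mathbb E\Gamma\rangle=K_0+O(\eta).\tag{15}$$

These three estimates and (3) imply
$$\mathbb E\|B\Gamma-\Pi\|^2=\mathbb E\|B\Gamma\|^2-2n\operatorname{tr}(B\langle\mathbb E\Gamma\rangle)+\mathbb E\operatorname{tr}\Pi=O(\eta n).\tag{16}$$

**Step 6: the packing.** Put $\hat\Gamma=H^{-1/2}\Gamma H^{-1/2}$ and $\hat\Pi=H^{-1/2}\Pi H^{-1/2}$. Split them into $n\times n$ blocks indexed by pairs of vertices. Write $\approx$ when a difference has mean squared Frobenius norm $O(\eta n)$.

Equation (16) says that $D\hat\Gamma\approx\hat\Pi$. Both $\hat\Gamma$ and $\hat\Pi$ are symmetric, so
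$$v\hat\Gamma_{vw}\approx\hat\Pi_{vw}\approx w\hat\Gamma_{vw}.$$
It follows that $\hat\Pi_{vw}\approx0$ for $v\ne w$.

Put $P_v=\hat\Pi_{vv}$. We have $0\preceq\hat\Pi\preceq2I$ and $\hat\Pi H\hat\Pi=\hat\Pi$. The blocks of the last identity give $P_v^2\approx P_v$, and $H_{vw}P_vP_w\approx0$ for $v\ne w$. On edges, $H_{vw}=1/(2m)$.

Finally, $P_v\approx v\hat\Gamma_{vv}$ and (15) give $\mathbb E\operatorname{tr}P_v=(\theta_v+O(\sqrt\eta))n$. Thus $(P_v)$ is an $O(\sqrt\eta)$-packing, which proves Proposition 1. ∎

### B. Proof of the direct part

The scheme uses dirty paper coding on a subspace, and lets the message rotate that subspace.

Let $\Gamma\succeq0$ act on $\mathbb R^m\otimes\mathbb R^d$, with $\langle\Gamma\rangle=K_0$. Let $\ell$ be a large multiple of $d$. Take $\tilde X$ independent of $S$ and made of $\ell/d$ independent $\mathcal N(0,\Gamma)$ blocks.

Let $U$ be Costa's auxiliary variable [2] for the channel to $(Y,Y')$. That is, $U=\tilde X+\Lambda\binom S0$, where $\Lambda$ is the optimal linear estimator of $\tilde X$ from the outputs with $S$ removed. It satisfies
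$$I(U;Y,Y')-I(U;S)=I(\tilde X;Y,Y'|S),\qquad I(U;S)=O(\ell).$$
By Lemma 2, we can write $\tilde X=x(J,S)$ with $J$ independent of $S$, and
$$I(J;Y,Y')\ge I(U;Y,Y')-H(U|J)\ge I(\tilde X;Y,Y'|S)-o(\ell).\tag{17}$$

Let $\Omega$ be an independent, uniformly distributed $\ell\times\ell$ orthogonal matrix. Transmit $X=\Omega\,x(J,\Omega^TS)$, together with an independent standard Gaussian $X_0$. The channel is rotation invariant, so (17) holds for $X$ conditionally on $\Omega$.

We claim that $X$ is close to an i.i.d. $\mathcal N(0,K_0)$ block $X_G$. Viewed as an $m\times\ell$ matrix, $X$ has the law of $(XX^T)^{1/2}\Omega'$. Here $\Omega'$ is independent of $XX^T$ and has uniformly distributed orthonormal rows. The same holds for $X_G$. Both Gram matrices, divided by $\ell$, converge in mean to $K_0$. Using the same $\Omega'$ therefore couples the two blocks with $\mathbb E|X-X_G|^2=o(\ell)$.

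For a fixed $m\times m$ matrix $B'$, the divergence of $B'X+Z$ from $B'X_G+Z$ is at most $\frac12\mathbb E|B'(X-X_G)|^2=o(\ell)$. Their covariances agree, so this divergence equals their entropy difference. Hence
$$I(X;B'X+Z)=\tfrac\ell2\log\det(I+B'K_0B'^T)-o(\ell).\tag{18}$$

Let $\Gamma'=\Gamma-g\Gamma B^T(I+gB\Gamma B^T)^{-1}B\Gamma$ be the covariance of one block of $\tilde X$ given its output $Y'$. From (17) and (18),
$$\begin{aligned}I(\Omega,J;Y,Y')&\ge I(\Omega;Y')+I(X;Y'|\Omega)+I(X;gX+Z|Y',\Omega)-o(\ell)\\&=\tfrac\ell2\log\det(I+gBK_0B^T)+\tfrac\ell{2d}\log\det(I+g^2\Gamma')-o(\ell),\end{aligned}\tag{19}$$
$$I(\Omega;Y'')=\tfrac\ell2\log\det(I+TK_0)-\tfrac\ell{2d}\log\det(I+T\Gamma)-o(\ell).\tag{20}$$
The scalar input adds $\frac\ell2\log(1+p_k)$ at receiver $k$.

The triple $(\Omega,J,X_0)$ is independent of the state. It is therefore the input of an ordinary memoryless channel with two outputs, and an i.i.d. random code achieves the smaller of the two mutual informations. For the product channel, use $\kappa$ independent triples.

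To meet the input constraint, scale $\Gamma$ and the variance of $X_0$ by $1-\epsilon$, and send zero whenever the constraint would be violated. By the law of large numbers, this event has vanishing probability. Then let $\epsilon\to0$.

For (b), take $d=1$ and $\Gamma=K_0$. Receiver 1 obtains $C_1$ per copy, and receiver 2 obtains at least $\frac12\log(1+p_2)\ge C_1$. No code can exceed $C_1$ per copy.

For (a), take
$$\Gamma=H^{1/2}\Big(\bigoplus_v\Pi_v/v\Big)H^{1/2},\qquad \Pi=B\Gamma=H^{1/2}\Big(\bigoplus_v\Pi_v\Big)H^{1/2}.$$
Since $H_{vw}\Pi_v\Pi_w=0$ for $v\ne w$, the matrix $\Pi$ is a projection of rank $\theta d$. Also $0\preceq\Gamma'\preceq\Gamma\preceq\Pi$, and $\operatorname{tr}\Gamma'\ge\operatorname{tr}\Gamma-g\|B\Gamma\|^2$. Using $\log(1+x)\ge x-x^2/2$, we get
$$\tfrac1d\log\det(I+g^2\Gamma')\ge g^2\operatorname{tr}K_0-\theta g^3-\tfrac\theta2g^4,\qquad \tfrac1{2d}\log\det(I+T\Gamma)\le E_* .$$
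So (19) and (20) give the rates $r_1$ and $r_2$.

It remains to bound the leakage. Given the message, the transmitted block $X$ lies in a fixed subspace of dimension $\kappa\theta n$ and has energy at most $\kappa\theta n$. The block $X_0$ takes at most two values, its codeword or zero. Receiver 2 has no state, so
$$I(\mathbf S^n;\mathbf Y_2^n)\le I(X,X_0;\mathbf Y_2^n|M)\le\kappa nE_*+\log2 .$$
This proves Proposition 2. ∎

## VI. A Rank Inequality

Suppose a smooth map carries a smooth distribution to one of low information dimension. Then a suitable average of its Jacobian has nearly low rank. The next lemma makes this precise, with bounds that are uniform in the dimension.

The observation process $V_\tau$ is the one used in stochastic localization [19]. In our application, $A$ plays the part of an approximate Stein kernel. The use of such kernels to bound entropy is due to [20].

**Lemma 5.** *Let $c\ge1$ and $\eta\in(0,1/4)$. There is $T_0(c,\eta)$ with the following property.*

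*Let $U\in\mathbb R^N$ have a smooth positive density given $W$, with score $\xi$. Let $\varphi(U,W)\in\mathbb R^N$ be bounded and smooth in $U$. Put $A=-\nabla\varphi$ and $V_\tau=\tau\varphi+\beta_\tau$, where $\beta$ is an independent Brownian motion. Suppose that $T\ge T_0$, $\vartheta\in[0,1]$, and*
$$\mathbb E\|A\|^2\le cN,\qquad\mathbb E|\xi|^2\le cN/\eta^2,\qquad I(\varphi;V_T|W)\le\tfrac{\vartheta N}2\log(1+T)+cN .$$
*Then there are $\sigma\in(0,T]$ and a random matrix $0\preceq F\preceq I$ such that $\bar A=\mathbb E[A|W,V_\sigma]$ satisfies*
$$\mathbb E\operatorname{tr}F\le(\vartheta+\eta)N,\qquad\mathbb E\|\bar A-F\bar A\|_1=O(\eta^2N).$$
*The implied constant depends only on $c$.*

*Proof.* Put $L=\eta^{-6}$, $\mu_\tau=\mathbb E[\varphi|W,V_\tau]$ and $A_\tau=\mathbb E[A|W,V_\tau]$. The value $V_\tau$ is sufficient for the observed path up to time $\tau$, so $\mu_\tau$ and $A_\tau$ are martingales. Also $\mathbb E|\varphi-\mu_\tau|^2\le N/\tau$.

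*Choice of scale.* Let $\log\tau$ be uniform on $[\log L,\log T]$. By (F2), the average of $\tau\,\mathbb E|\varphi-\mu_\tau|^2$ is at most
$$N\,\frac{\vartheta\log(1+T)+2c}{\log(T/L)}.$$
The function $\mathbb E\|A_\tau\|^2$ is nondecreasing and bounded by $cN$. So the average of $\mathbb E\|A_{L\tau}-A_{\tau/L}\|^2$ is at most $2cN\log L/\log(T/L)$. If $T_0$ is large enough, some $\tau\in[L,T]$ therefore satisfies
$$\tau\,\mathbb E|\varphi-\mu_\tau|^2+L\,\mathbb E\|A_{L\tau}-A_{\tau/L}\|^2\le(\vartheta+\eta)N.\tag{21}$$

Put $\sigma=\tau/L$, $\tau'=L\tau$ and $\mathcal F=(W,V_\sigma)$. Consider the Brownian bridge term
$$\zeta=V_\tau-\frac{LV_\sigma+V_{\tau'}}{L+1}=\beta_\tau-\frac{L\beta_\sigma+\beta_{\tau'}}{L+1}.$$
It is independent of $(U,W,V_\sigma,V_{\tau'})$. Its law is $\mathcal N(0,\nu I)$, with $\nu=\tau(L-1)/(L+1)$.

*Integration by parts in $U$.* The score of $U$ given $(W,V_\sigma,V_\tau)$ is $\xi-A^T\beta_\tau$. By (F1),
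$$\bar A=\mathbb E\big[(\varphi-\mu_\tau)(\xi-A^T\beta_\tau)^T\,\big|\,\mathcal F\big].$$
We make four successive replacements on the right, and bound the mean trace norm of each error by (1).

1. Replace $\xi-A^T\beta_\tau$ by $-A^T\zeta$. The difference has mean square $\mathbb E|\xi|^2+(\tau-\nu)\mathbb E\|A\|^2$. Since $\tau\ge L$, this is $O(\tau N/(\eta^2L))$. The error is $O(N/(\eta\sqrt L))$.
2. Replace $\varphi$ by $\mu_{\tau'}$. We have $\mathbb E|\varphi-\mu_{\tau'}|^2\le N/(L\tau)$ and $\mathbb E|A^T\zeta|^2\le c\tau N$. The error is $O(N/\sqrt L)$.
3. Replace $A$ by $A_{\tau'}$. There is no error, because all other factors are now functions of $(W,V_\sigma,V_\tau,V_{\tau'})$.
4. Replace $A_{\tau'}$ by $\bar A$. The vector $\zeta$ is independent of both matrices, and $\mathbb E|\mu_{\tau'}-\mu_\tau|^2\le N/\tau$. By (21), the error is $O(N/\sqrt L)$.

The errors add up to $O(\eta^2N)$. What remains is $F\bar A$, where
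$$F=-\mathbb E[(\mu_{\tau'}-\mu_\tau)\zeta^T|\mathcal F]=\mathbb E[\mu_\tau\zeta^T|\mathcal F].$$

*Integration by parts in $\zeta$.* The Jacobian of $\mu_\tau$ with respect to $V_\tau$ is $\operatorname{Cov}(\varphi|W,V_\tau)$. Hence
$$F=\nu\,\mathbb E\big[(\varphi-\mu_\tau)(\varphi-\mu_\tau)^T\,\big|\,\mathcal F\big]\succeq0 .$$
By (21), $\mathbb E\operatorname{tr}F\le(\vartheta+\eta)N$.

Finally, the estimator $(V_\tau-V_\sigma)/(\tau-\sigma)$ of $\varphi$ has error covariance $I/(\tau-\sigma)$ given $\mathcal F$. The conditional mean does at least as well, and $\nu\le\tau-\sigma$. Thus $F\preceq I$. ∎

This completes the proof of Theorem 1.

## VII. Conclusions

For the two-user MIMO Gaussian BC with independent known states, an algorithm can approximate the common-message capacity within $t$ nats, but not within any computable $o(t)$. A masking constraint creates the same obstruction even where the unmasked capacity is explicit. The common-message extension asked for in [12] therefore has no computable characterization valid for all channels.

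Our hard channels have an unbounded number of antennas, and their matrices $K$ and $K_{S_1}$ are singular, as the model allows. We have not shown that any single channel has a noncomputable capacity. We also leave open whether $C$ is computable for each fixed $t$.

## Appendix A: Proof of Lemma 4

Given a Turing machine, take the game of Lemma 3, and let $\alpha$ be its number of answers. Following [14], form a graph whose vertices are the pairs $(q,a)$. Join different answers to the same question. Also join $(x,a)$ and $(y,b)$ when $(x,y)$ has positive probability and $(a,b)$ loses.

List all weight vectors whose entries are multiples of $1/(10\alpha)$ in $[0,1)$ and satisfy $\sum_a\theta_{q,a}\ge9/10$ for every $q$. Deleting the vertices of weight zero gives a finite list of instances.

*If the machine halts, some listed instance is feasible.* Tensor the projections of Lemma 3 with an identity matrix of size $10\alpha$. Shrink each nonzero projection so that its normalized rank is the largest multiple of $1/(10\alpha)$ strictly below the original value. Orthogonality is preserved, and each question loses weight at most $1/10$.

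*If the machine does not halt, every listed instance is obstructed.* Suppose that one has a $\delta$-packing $(P_{q,a})$, with $\delta$ small. Set $P_{q,a}=0$ on deleted vertices. The matrices $P_q=\sum_aP_{q,a}$ satisfy $\mathbb E\|P_q^2-P_q\|^2=O(\delta n)$.

Let $\chi(x)=\max(x,1)^{-1/2}$, and put $A_{q,a}=\chi(P_q)P_{q,a}\chi(P_q)$. Then $A_{q,a}\succeq0$ and $A_q:=\sum_aA_{q,a}\preceq I$. Since $|1-\chi(x)|\le|x^2-x|$ for $x\ge0$, we also have $\mathbb E\|A_{q,a}-P_{q,a}\|^2=O(\delta n)$.

Complete these matrices to measurements by assigning $I-A_q$ to an arbitrary answer. Let the players share a maximally entangled state. On questions $(x,y)$, they answer $(a,b)$ with probability at least $\operatorname{tr}(A_{x,a}A_{y,b})/n$. These lower bounds sum to
$$\frac{\operatorname{tr}(A_xA_y)}n\ge\frac{\operatorname{tr}A_x+\operatorname{tr}A_y}n-1,$$
whose expectation is at least $4/5-O(\sqrt\delta)$. The losing pairs contribute $O(\sqrt\delta)$ in expectation. For small $\delta$, some realization therefore wins with probability above $1/2$, contradicting Lemma 3.

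An algorithm as in Lemma 4 would thus halt on the entire list exactly when the machine does not halt. The non-halting machines would be recursively enumerable, which is false. ∎

## Appendix B: Proof of Theorem 2

Single-letter quantities are evaluated with $\mathbf X\sim\mathcal N(0,K)$ independent of $\mathbf S$. Put $\mathbf Y=(\mathbf Y_1,\mathbf Y_2)$. Inverses, determinants and entropies of degenerate vectors are taken on their supports. The bracket in $\hat C$ equals
$$\Sigma:=I(\mathbf X;\mathbf Y|\mathbf S)+I(\mathbf Y_1;\mathbf Y_2)=h(\mathbf Y_1)+h(\mathbf Y_2)-h(\mathbf Z_1,\mathbf Z_2)-I(\mathbf S;\mathbf Y).$$

*Converse.* Clearly $C\le C_k$. As in [6], we combine the two Fano inequalities through the joint output:
$$\begin{aligned}2nR-o(n)&\le h(\mathbf Y_1^n)+h(\mathbf Y_2^n)-h(\mathbf Y^n|M)\\&\le h(\mathbf Y_1^n)+h(\mathbf Y_2^n)-nh(\mathbf Z_1,\mathbf Z_2)-I(\mathbf S^n;\mathbf Y^n).\end{aligned}$$
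For any code, the time-averaged second moment matrix of $(\mathbf X_i,\mathbf S_i)$ is at most twice $K\oplus K_{S_1}\oplus K_{S_2}$. Apply the Gaussian entropy bound to the outputs, and to the error of the single-letter linear estimator of $\mathbf S$. This gives
$$h(\mathbf Y_k^n)\le nh(\mathbf Y_k)+\tfrac{nt}2\log2,\qquad h(\mathbf S^n|\mathbf Y^n)\le nh(\mathbf S|\mathbf Y)+nt\log2 .$$
Hence $C\le\hat C+t\log2$.

*Direct part.* Let $\Gamma_k=\operatorname{Cov}(\mathbf X|\mathbf Y_k)$ and $\Gamma=(\Gamma_1+\Gamma_2)/2$. Let $W$ be a linear observation of $\mathbf X$ in independent Gaussian noise, with $\operatorname{Cov}(\mathbf X|W)=\Gamma$. Let $U_k$ be $\mathbf Y_k$ with its noise replaced by an independent copy.

Since $\Gamma_k\preceq2\Gamma$, we have $I(W;\mathbf X|\mathbf Y_k)\le\frac t2\log3$. Also $h(U_k|W,\mathbf Y_k)\le h(\mathbf Z_k)+\frac t2\log2$. In Lemma 1, therefore,
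$$\begin{aligned}I_k&=I(W;\mathbf Y_k)+h(U_k|W,\mathbf S)-h(U_k|W,\mathbf Y_k)\\&\ge I(W;\mathbf X)+I(\mathbf X;\mathbf Y_k|W,\mathbf S)-\tfrac t2\log6 .\end{aligned}$$
Conditioning on $W$ reduces $I(\mathbf X;\mathbf Y_k|\mathbf S)$ and $I(\mathbf X;\mathbf Y|\mathbf S)$ by at most $I(W;\mathbf X)$. Hence $I_k\ge C_k-\frac t2\log6$, and
$$I_1+I_2-I(U_1;U_2|W,\mathbf S)\ge I(W;\mathbf X)+I(\mathbf X;\mathbf Y|\mathbf S)-t\log6.\tag{22}$$

Finally, $\Gamma_1^{-1}+\Gamma_2^{-1}-K^{-1}\succeq\frac12(\Gamma_1^{-1}+\Gamma_2^{-1})=\Gamma_1^{-1}\Gamma\,\Gamma_2^{-1}$. It follows that
$$I(\mathbf Y_1;\mathbf Y_2)=\tfrac12\log\frac{\det K}{\det\Gamma_1\det\Gamma_2\det(\Gamma_1^{-1}+\Gamma_2^{-1}-K^{-1})}\le\tfrac12\log\frac{\det K}{\det\Gamma}=I(W;\mathbf X).$$
So the right side of (22) is at least $\Sigma-t\log6$, and $C\ge\hat C-\frac t2\log6$. Both $\log2$ and $\frac12\log6$ are less than 1. ∎
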